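\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{remark}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cv}{\mathrm{cv}}
\newcommand{\RL}{\mathrm{RL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Finite-Sample Size Control of Spatial t-Tests\\ at Arbitrary Locations in Shape-Restricted Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M\"uller and Watson (2022) show that a spatial t-test calibrated on an exponential covariance model controls size in large samples under weak correlation, if locations are independent draws from a density. We give a finite-sample counterpart for Gaussian data and levels up to 10\%. For any distinct locations in $\R^d$, our critical value controls size over all mixtures of log-concave isotropic correlation functions whose average pairwise correlation is at most $\bar\rho_0$. A weaker convexity restriction admits polynomial decay and long memory. The critical value is computed from a finite two-parameter family. It is no smaller than the original one, so the earlier guarantees are retained. The main tool is an inequality: at these levels, Satterthwaite's approximation is conservative however the numerator and denominator of a Gaussian t-statistic are correlated. In the log-concave case, for well-spread locations and small $\bar\rho_0\ge1/n$, a kernel version of the interval has expected length at most $1+O(\bar\rho_0^{2/(d+2)})$ times that of the known-variance interval. On grids with $d\le2$, no t-interval based on a positive semidefinite quadratic form and a fixed critical value improves on this order, even if it need only be valid in the exponential model.

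\medskip
Key Words: Confidence interval, HAR, Log-concavity, Random field

JEL: C12, C21
\end{abstract}

\section{Introduction}

A researcher with spatial data has one sample, observed at locations that are often clustered or strung along roads and coasts. She may be willing to bound the strength of the spatial correlation, but she rarely knows its functional form. This paper asks what coverage can be guaranteed for that sample and those locations.

Let $y_i=\mu+u_i$ be observed at distinct locations $s_1,\dots,s_n\in\R^d$, where $u$ has mean zero and covariance matrix $\Sigma$. Locations are fixed, or conditioned on. We test $H_0:\mu=\mu_0$ by comparing the absolute value of
\begin{equation}\label{eq:tau}
\tau=\frac{\one'(y-\mu_0\one)}{\|W'y\|}
\end{equation}
with a critical value $\cv$. Here $\one$ is a vector of ones and $W$ is an $n\times q$ matrix with $W'\one=0$. Both $W$ and $\cv$ may depend on the locations but not on $y$. The confidence interval is $\bar y\pm\cv\|W'y\|/n$. Every variance estimator that is a positive semidefinite quadratic form in the residuals leads to such a statistic. Examples are kernel estimators with positive semidefinite kernels (Conley 1999; Bester, Conley, Hansen and Vogelsang 2016) and projection estimators (Sun and Kim 2012).

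M\"uller and Watson (2022), henceforth MW, take the correlation function $e^{-cr}$ in the distance $r$ as a benchmark. They choose $c_0$ so that the average pairwise correlation equals a given $\bar\rho_0$, and use the smallest critical value, $\cv_{\rm MW}$, that controls size in the Gaussian benchmark for all $c\ge c_0$. Their SCPC method takes the columns of $W$ to be the first $q$ principal components of the residuals under $c_0$, scaled so that $W'W=(n/q)I_q$. Their main result is that this calibration also controls size asymptotically under weak correlation.\footnote{This is Theorem 7 of the February 2021 version, arXiv:2102.09353. The finite-sample result mentioned next is Theorem 8 there.} It concerns a fixed mixing random field observed on a growing region, at i.i.d.\ locations with a continuous positive density. For finite Gaussian samples, MW give sufficient conditions for size control over mixtures of a parametric family, and they check these numerically for four Mat\'ern models.

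M\"uller and Watson (2023) extend SCPC to regression and panel models. Kelejian and Prucha (2007) obtain consistent variance estimators for general locations, and Kurisu, Kato and Shao (2021) bound the error of Gaussian and bootstrap approximations under i.i.d.\ locations. The test of Ibragimov and M\"uller (2010) is valid in finite Gaussian samples if clusters are independent. For time series, P\"otscher and Preinerstorfer (2018) study the existence and computation of size-controlling critical values, and Dou (2024) derives optimal tests over a nonparametric class under a Whittle-type approximation. To our knowledge, none of this work gives finite-sample size control, at arbitrary locations, over a class defined by a shape restriction and a bound on the average correlation.

We strengthen the main result of MW in three ways, at levels $\alpha\le0.1$. (i) For Gaussian data we construct a critical value $\cv^*$ whose size is at most $\alpha$ for every $n$ and every design. This holds uniformly over mixtures of isotropic correlation functions that satisfy a convexity restriction and have average correlation at most $\bar\rho_0$. The class contains strong correlation and, if desired, long memory. (ii) Under weak correlation with a decreasing, integrable, isotropic covariance function, $\cv^*$ controls size asymptotically along any sequence of designs, provided the weights and critical value stay bounded and a normal approximation holds. Exponential calibration alone does not have this property. (iii) The cost is small when correlations decay fast enough. On grids with $d\le2$, the best excess length of SCPC over the known-variance interval in the i.i.d.\ model is of the same order with $\cv^*$ as with $\cv_{\rm MW}$.

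Since $\cv^*\ge\cv_{\rm MW}$, every size guarantee of MW carries over. The new guarantees do not cover unknown heteroskedasticity, unknown anisotropy or negative correlation, and $\cv^*$ can be infinite if $W$ is ill suited to the design.

The method has two parts. The rejection probability is first bounded by a Student-t tail that depends only on the mean and variance of the variance estimator. These two moments are then controlled over the whole class by examining its extreme points, which are shifted and truncated copies of the benchmark.

Section 2 defines $\cv^*$. Section 3 develops the two parts of the argument, and Section 4 contains the results on size. Section 5 studies expected length. Section 6 comments on extensions and computation. All proofs are in the appendix.

\section{The critical value}

Fix $\alpha\in(0,0.1]$ and $\bar\rho_0\in(0,1)$. For real $\nu\ge1$, let $t_\nu$ be the $1-\alpha/2$ quantile of the Student-t distribution with $\nu$ degrees of freedom, and let $z$ be the corresponding normal quantile. Put $D_{ij}=\|s_i-s_j\|$, and let $0=r_0<r_1<\dots<r_J$ be the distinct values of $D_{ij}$. For a function $\sigma$ on $[0,\infty)$, write
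\[
\Sigma(\sigma)=[\sigma(D_{ij})]_{i,j},\qquad
\bar\rho(\sigma)=\frac1{n(n-1)}\sum_{i\ne j}\sigma(D_{ij}).
\]

The shape restriction has a parameter $\beta\in(0,\infty]$. Let $\phi_\beta(x)=(1+x/\beta)^{-\beta}$, with $\phi_\infty(x)=e^{-x}$ and $\phi_\beta(\infty)=0$. Define
\[
\mathcal C=\{\sigma=\phi_\beta\circ H:\ H:[0,\infty)\to[0,\infty]\text{ convex},\ H(0)=0,\ \bar\rho(\sigma)\le\bar\rho_0\}.
\]
For $\beta=\infty$, members of $\mathcal C$ are nonincreasing and log-concave. For finite $\beta$, log-concavity is weakened to convexity of $\sigma^{-1/\beta}$, and the class grows as $\beta$ falls. The model is
\[
\mathcal V=\Big\{\Sigma=\textstyle\sum_l a_l\Sigma(\sigma_l):\ a_l\ge0,\ \sigma_l\in\mathcal C,\ \Sigma\text{ positive semidefinite},\ \Sigma\ne0\Big\}.
\]

The critical value is computed from a finite subset $\mathcal T\subset\mathcal C$. It consists of the indicators $1[r\le r_j]$ with $\bar\rho\le\bar\rho_0$, and of the functions
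\begin{equation}\label{eq:family}
\sigma(r)=\phi_\beta\big(c(r-a)^+\big)\,1[r\le R],\qquad a<R,\quad a,R\in\{r_0,\dots,r_J\},
\end{equation}
where $c\in(0,\infty)$ solves $\bar\rho(\sigma)=\bar\rho_0$. Pairs $(a,R)$ with no solution are dropped.

For a symmetric matrix $\Sigma$ with $\one'\Sigma\one>0$, let
\[
A(\Sigma)=\frac{W'\Sigma W}{\one'\Sigma\one},\qquad A_\sigma=A(\Sigma(\sigma)).
\]
If $\Sigma$ is the covariance matrix of $u$, then $\tr A(\Sigma)$ is the mean of the variance estimator divided by its target. Let $\bar k=\min_{\sigma\in\mathcal T}\tr A_\sigma$. If $\bar k\le0$, set $\cv^*=\infty$. Otherwise, for $0<k\le\bar k$, obtain $A_{\sigma,k}$ from $A_\sigma$ by replacing each eigenvalue $\lambda$ with $\min(\lambda,x)$, where $x>0$ is chosen so that $\tr A_{\sigma,k}=k$. With $\|\cdot\|_F$ the Frobenius norm, set
\begin{equation}\label{eq:cv}
\nu(k)=\max\Big\{1,\ \min_{\sigma\in\mathcal T}\frac{k^2}{\|A_{\sigma,k}\|_F^2}\Big\},
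\qquad
\cv^*=\min_{0<k\le\bar k}\frac{t_{\nu(k)}}{\sqrt k}.
\end{equation}
The minimum exists because the objective is continuous and diverges as $k\to0$. Thus $\cv^*$ is a Student-t quantile with worst-case degrees of freedom, corrected for the worst-case bias.

\begin{remark}
Subject to the bound on $\bar\rho$, the class with $\beta=\infty$ contains the exponential, squared exponential and spherical models, and the Mat\'ern models with smoothness at least $1/2$. For finite $\beta$ it also contains $(1+(cr)^a)^{-\gamma/a}$ with $1\le a\le2$ and $\gamma\ge\beta$, which has long memory if $\gamma\le d$. The class $\mathcal C$ is closed under truncation. Hence $\mathcal V$ allows a nugget, and it contains every covariance function that is a member of $\mathcal C$ times a nonnegative nonincreasing function. Lemma \ref{lem:loc} below implies that continuous mixtures are included too. As in MW, the bound $\bar\rho_0$ applies to each component of a mixture.
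\end{remark}

\begin{remark}
Monotonicity and a bound on $\bar\rho$ would not be enough. If all pairs have correlation $\bar\rho_0$, then $\tau$ is distributed as $\sqrt{1+n\bar\rho_0/(1-\bar\rho_0)}$ times its i.i.d.\ counterpart, so a valid critical value must grow like $\sqrt n$. This reflects the ill-posedness of long-run variance estimation (P\"otscher 2002).
\end{remark}

\begin{remark}
Write $\succeq$ for the positive semidefinite order. If $W'W=(n/q)I_q$ and $A_\sigma\succeq I_q/q$ for all $\sigma\in\mathcal T$, then $k=1$ gives $\cv^*\le t_q$. No smaller value is valid in the i.i.d.\ model, so in this case the added robustness is free.
\end{remark}

\section{Finite-sample analysis of spatial t-statistics}

\subsection{A Student-t bound}

Let $S(T,\nu)$ be the probability that the square of a Student-t variable with $\nu$ degrees of freedom exceeds $T$.

\begin{theorem}\label{thm:student}
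Let $(X_0,X)$ be a mean-zero Gaussian vector in $\R\times\R^q$ with $\E X_0^2=1$ and $\E XX'=B\ne0$. Put $T=\tr B$ and $\nu=T^2/\|B\|_F^2$. If $S(T,\nu)\le0.103$, then
\[
\P(X_0^2\ge\|X\|^2)\le S(T,\nu),
\]
whatever the covariance between $X_0$ and $X$.
\end{theorem}

\begin{remark}
The right side is the approximation of Satterthwaite (1946), which Bell and McCaffrey (2002) apply to robust t-statistics. Equality holds if $X_0$ and $X$ are independent and $B\propto I_q$. Student-t bounds for independent $X_0$ and $X$ go back to H\'ajek (1962), and Hansen (2022) uses a bound with one degree of freedom for jackknife t-statistics. The theorem keeps all $\nu$ degrees of freedom without assuming independence.
\end{remark}

The matrices $A_\sigma$ can be indefinite, so we use the theorem in the following form.

\begin{corollary}\label{cor:G}
Let $u\sim\mathcal N(0,\Sigma)$ with $\one'\Sigma\one>0$. Suppose a symmetric matrix $G$ satisfies $\cv^2A(\Sigma)\succeq G$, $\tr G\ge T>0$ and $\|G\|_F\le F$. Then under $H_0$,
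$\P(|\tau|>\cv)\le S(T,\max\{1,T^2/F^2\})$, provided the right side is at most $0.103$.
\end{corollary}

For fixed $T$ and $F$, the existence of such a $G$ is a convex restriction on $A(\Sigma)$. It therefore passes from the components of a mixture to the mixture. A bound on the rejection probability itself need not do so.

\subsection{Reduction to a finite family}

\begin{lemma}\label{lem:loc}
For every $\sigma\in\mathcal C$, the matrix $\Sigma(\sigma)$ is a convex combination of matrices $\Sigma(\sigma')$ with $\sigma'\in\mathcal T$.
\end{lemma}

The proof adapts the extreme point argument that Fradelizi and Gu\'edon (2004, 2006) developed for the localization lemma of Lov\'asz and Simonovits (1993). Marsiglietti and Melbourne (2024) give a version for log-concave sequences.

\section{Size control}

\subsection{Finite samples}

\begin{theorem}\label{thm:main}
Let $\alpha\le0.1$, $\beta\in(0,\infty]$ and $\bar\rho_0\in(0,1)$. For every $n\ge2$, all distinct locations and every $W$ with $W'\one=0$,
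\[
\sup_{\Sigma\in\mathcal V}\P_\Sigma(|\tau|>\cv^*)\le\alpha,
\]
where $\P_\Sigma$ refers to $y\sim\mathcal N(\mu_0\one,\Sigma)$. In particular, $\cv^*\ge\cv_{\rm MW}$.
\end{theorem}

The theorem applies to SCPC with any choice of $q$ that depends only on the locations. It needs no eigenvalue gap and no bound on $q$.

\subsection{Weak correlation at arbitrary locations}

In large samples the convexity restriction and exact normality can be dropped. Hold $d$, $\alpha\le0.1$, $\beta$ and $\bar\rho_0$ fixed, and let $w_i'$ be the $i$th row of $W$.

\begin{theorem}\label{thm:asy}
Consider any sequence of designs in $\R^d$ and of weights with $\cv^*\max_i\|w_i\|=O(1)$ as $n\to\infty$. Let $\Sigma_{ij}=\sigma_B(c_nD_{ij})$, where $c_n>0$ and $\sigma_B\ge0$ is nonincreasing with $\sigma_B(0)=1$ and $\int_0^\infty t^{d-1}\sigma_B(t)dt<\infty$. Suppose that the average pairwise correlation tends to zero, and that either

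(a) $u$ is Gaussian, or

(b) $q$ is fixed, and the bounded Lipschitz distance between the law of $(\one'u,\ \cv^*W'u)/\sqrt{\one'\Sigma\one}$ and the mean-zero Gaussian law with the same covariance tends to zero.

\noindent Then $\limsup_n\P(|\tau|>\cv^*)\le\alpha$ under $H_0$.
\end{theorem}

\begin{remark}\label{rem:ex}
Exponential calibration does not suffice for general designs. Place $n=2m$ points on $[0,1]$ in pairs that start at $0,1/m,\dots,(m-1)/m$. The gap within a pair is $2/m^2$ on $[0,p]$ and $1/m^2$ elsewhere, where $0<p<1$. Obtain $W$ by demeaning the values of a continuous function $w$ that is supported on $[0,p]$ and has $\int w=0$ and $\int ww'=I_q/q$. Calibrate on all exponential models with $c\ge c_{n,0}$, where $c_{n,0}\to\infty$ and $c_{n,0}/n\to0$, as MW's theorem permits. The appendix shows that the squared critical value tends to $t_q^2\{p+(1-p)(1+\sqrt2)/2\}$. A weakly correlated squared exponential model requires $t_q^2\{p+(1-p)24/17\}$, which is larger. For small $p$ and large $q$, the nominal 5\% test has limiting rejection probability of about 7\%.
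\end{remark}

\section{Efficiency}

In the Gaussian model, the expected length of the interval relative to that of the known-variance interval is
\[
\RL(\Sigma)=\frac{\cv\ \E\|W'u\|}{z\sqrt{\one'\Sigma\one}}.
\]
MW's criterion is $\RL(I)$. Throughout this section the locations lie in $[0,1]^d$ and $\bar\rho_0\ge1/n$. We write
\[
\varepsilon=\bar\rho_0^{\,2/(d+2)}.
\]

\subsection{Irregular designs}

Let $N(r)$ be the number of ordered pairs $(i,j)$ with $D_{ij}\le r$, including those with $i=j$. Call a design \emph{$(L,b)$-spread} if, for all $r\ge0$ and all balls $U$ of radius $b$,
\[
\#\{(i,j):D_{ij}\le r,\ s_i\in U\}\le Lb^dN(r).
\]
No single ball may then account for many of the close pairs. For fixed $b$, i.i.d.\ draws from a bounded density $g$ satisfy this with probability tending to one, with $L$ depending only on $d$ and $\sup g$; see the appendix.

\begin{theorem}\label{thm:kernel}
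Let $WW'=MKM$, where $M=I-\one\one'/n$ and $K_{ij}=\exp(-D_{ij}^2/b^2)$. Use the critical value $\cv^*$, and suppose the design is $(L,b)$-spread. There are constants $C,\rho_*>0$, depending only on $(d,\alpha,\beta,L)$, such that for $\bar\rho_0\le\rho_*$:

(i) if $\beta>d+2$ and $b^d=\varepsilon$, then $\sup_{\Sigma\in\mathcal V}\RL(\Sigma)\le1+C\varepsilon$;

(ii) for any $\beta>0$, if $b$ is a suitable constant depending only on $(d,\beta,L)$, then $\sup_{\Sigma\in\mathcal V}\RL(\Sigma)\le C$.

\noindent In both cases $\cv^*\max_i\|w_i\|\le C$.
\end{theorem}

Part (ii) shows that the interval shrinks at the known-variance rate under long memory as well. The last statement verifies the boundedness condition of Theorem \ref{thm:asy} for these statistics.

\subsection{SCPC on regular grids}

\begin{theorem}\label{thm:grid}
Let the locations be the grid $\{1/m,2/m,\dots,1\}^d$, and let $\beta>d+2$. There are constants $C,\rho_*>0$, depending only on $(d,\alpha,\beta)$, with the following properties.

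(i) For the SCPC statistic with $q<n$ and $q\bar\rho_0\le\rho_*$,
\[
t_q\le\cv_{\rm MW}\le\cv^*\le t_q\big(1+C(q\bar\rho_0)^{2/d}\big),
\qquad
\sup_{\Sigma\in\mathcal V}\P_\Sigma(|\tau|>\cv_{\rm MW})\le\alpha+C(q\bar\rho_0)^{2/d}.
\]
If in addition $q=\lceil1/\varepsilon\rceil$, the interval based on $\cv^*$ has $\RL(I)\le1+C\varepsilon$.

(ii) Let $d\le2$ and $\bar\rho_0\le\rho_*$. Every test of the form (\ref{eq:tau}) that has level $\alpha$ in the two Gaussian models $\Sigma=I$ and $\Sigma_{ij}=e^{-c_0D_{ij}}$ has $\RL(I)\ge1+\varepsilon/C$.
\end{theorem}

Part (ii) applies to the original SCPC interval. On these grids, passing from the exponential family to all of $\mathcal V$ therefore multiplies the excess length by at most a constant. Part (i) also gives a finite-sample bound on the size of the unmodified SCPC test over $\mathcal V$.

\section{Extensions and computational issues}

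Theorem \ref{thm:main} uses no property of Euclidean distance. It holds for any symmetric $D_{ij}$ that is zero on the diagonal and positive off it, such as great-circle distance or travel time. Several candidate distance matrices can be handled by pooling their families $\mathcal T$ in (\ref{eq:cv}). The same proof then covers sums of components that use different distances.

The family $\mathcal T$ has at most $(J+1)^2$ members. Each requires a monotone root search and a $q\times q$ eigenvalue calculation, and no simulation is involved. Since $J$ can be of order $n^2$, one may prefer a coarser grid for $(a,R)$ when $n$ is large. That is a numerical approximation to (\ref{eq:cv}), and the theorems concern the full family. We have not evaluated $\cv^*$ numerically or optimized the constants in Section 5.

\appendix
\section{Appendix}

Below, $Z,Z_0,Z_1,\dots$ are independent standard normal variables. The constant $C$ may change from line to line.

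\medskip
\noindent\textbf{Proof of Theorem \ref{thm:student}:}
\emph{Step 1: the independent case.} Craig's (1991) formula states that
\[
\P(Z^2>v)=\frac2\pi\int_0^\infty e^{-vp/2}\,\frac{dx}{p},\qquad p=1+x^2,\quad v\ge0 .
\]
Averaging over $v$ gives, for $\eta_i\ge0$ and $y=Tp/\nu$,
\[
\P\Big(Z_0^2>\sum_i\eta_iZ_i^2\Big)=\frac2\pi\int_0^\infty\prod_i(1+\eta_ip)^{-1/2}\frac{dx}p,
\qquad
S(T,\nu)=\frac2\pi\int_0^\infty(1+y)^{-\nu/2}\frac{dx}p .
\]
The first identity is equivalent to the formula of Bakirov and Sz\'ekely (2005) used by MW. The function $\log(1+y)/y=\int_0^1(1+ty)^{-1}dt$ is convex. Let $T_\eta=\sum\eta_i>0$ and $\nu_\eta=T_\eta^2/\sum\eta_i^2\ge1$. Jensen's inequality with weights $\eta_i/T_\eta$ gives $\sum_i\log(1+\eta_ip)\ge\nu_\eta\log(1+T_\eta p/\nu_\eta)$. Hence
\begin{equation}\label{eq:indep}
\P\Big(Z_0^2>\sum_i\eta_iZ_i^2\Big)\le S(T_\eta,\nu_\eta).
\end{equation}

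\emph{Step 2: the derivatives of $S$.} In this step $T>0$ and $\nu\ge1$ are arbitrary. Differentiating under the integral,
\begin{align*}
S_1:=-T\,\partial_TS&=\frac\nu\pi\int_0^\infty(1+y)^{-\nu/2}\frac{y}{1+y}\frac{dx}p,\\
S_2:=-\nu\,\partial_\nu S&=\frac\nu\pi\int_0^\infty(1+y)^{-\nu/2}\Big[\log(1+y)-\frac y{1+y}\Big]\frac{dx}p .
\end{align*}
Both are positive, so $S$ decreases in each argument. The bracket is at most $\frac y{1+y}\log(1+y)$, and $y/p$ does not depend on $x$. Thus $S_2/S_1$ is at most the mean of $\log(1+y)$ when $x$ has density proportional to $(1+y)^{-\nu/2-1}$.

Write $1+y=(1+T/\nu)(1+\xi^2)$, where $\xi$ is a multiple of $x$. Differentiating $\int_\R(1+\xi^2)^{-a}d\xi=\sqrt\pi\,\Gamma(a-\frac12)/\Gamma(a)$ shows that the mean of $\log(1+\xi^2)$ is $\psi(\frac\nu2+1)-\psi(\frac\nu2+\frac12)$, where $\psi$ is the digamma function. By concavity of $\psi$, this is at most $\frac12[\psi(\frac\nu2+1)-\psi(\frac\nu2)]=1/\nu$. Therefore $S_2/S_1\le\log(1+T/\nu)+1/\nu$.

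We claim that
\begin{equation}\label{eq:slope}
S(T,\nu)\le0.103\quad\Longrightarrow\quad T>2.6\ \text{ and }\ 2S_2<(T-1)S_1 .
\end{equation}
We have $S(8,2)=0.1055\ldots$, $S(4.4,4)=0.1039\ldots$ and $\P(Z^2>2.6)=0.106\ldots$. So the premise implies $T>8$ if $1\le\nu\le2$, $T>4.4$ if $2\le\nu\le4$, and $T>2.6$ if $\nu\ge4$. The function $(T-1)/2-\log(1+T/\nu)-1/\nu$ increases in $T\ge1$ and in $\nu\ge1$. Its values at $(8,1)$, $(4.4,2)$ and $(2.6,4)$ exceed $0.30$, $0.03$ and $0.04$. This proves (\ref{eq:slope}).

\emph{Step 3: dependence.} Write $X_0=v'\zeta$ and $\|X\|^2=\zeta'P\zeta$, where $\zeta$ is a standard normal vector, $\|v\|=1$, and $P\succeq0$ has the same nonzero eigenvalues as $B$. The matrix $vv'-P$ is negative semidefinite on $v^\perp$, so it has at most one positive eigenvalue. Its trace is $1-T<0$. If it has no positive eigenvalue, the probability in the theorem is zero.

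Otherwise, denote the positive eigenvalue by $1-\delta$ and the others by $-\eta_i$. Then $0\le\delta<1$, and the trace gives $\sum\eta_i=T-\delta$. Since $vv'-P\succeq-P$, Weyl's inequality gives $\sum\eta_i^2\le\|B\|_F^2$. For $0\le e<1$, define
\[
T_e=\frac{T-e}{1-e},\qquad \nu_e=\max\Big\{1,\frac{(T-e)^2}{\|B\|_F^2}\Big\},\qquad Q(e)=S(T_e,\nu_e).
\]
Applying (\ref{eq:indep}) to the weights $\eta_i/(1-\delta)$ yields $\P(X_0^2\ge\|X\|^2)\le Q(\delta)$.

Now $d\log T_e/de=(T_e-1)/(T-e)$, and the right derivative of $\log\nu_e$ is at least $-2/(T-e)$. So the right derivative of $Q$ is at most $[2S_2-(T_e-1)S_1]/(T-e)$, with $S_1,S_2$ evaluated at $(T_e,\nu_e)$. By (\ref{eq:slope}), this is negative whenever $Q(e)\le0.103$. As $Q$ is continuous and $Q(0)=S(T,\nu)\le0.103$, it never rises above $Q(0)$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:G}:}
Put $(X_0,X)=(\one'u,\ \cv\,W'u)/\sqrt{\one'\Sigma\one}$. Let $a_j\ge0$ and $g_j$ be the ordered eigenvalues of $\cv^2A(\Sigma)$ and $G$. Weyl's inequality gives $g_j^+\le a_j$. Multiply the $j$th principal component of $X$ by $(g_j^+/a_j)^{1/2}$, or by zero if $a_j=0$. The resulting vector $\tilde X$ satisfies $\|\tilde X\|\le\|X\|$. Its covariance matrix has eigenvalues $g_j^+$, hence trace at least $T$ and Frobenius norm at most $F$. Apply Theorem \ref{thm:student} to $(X_0,\tilde X)$ and use the monotonicity of $S$. $\blacksquare$

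\medskip
\noindent\textbf{Proof of Lemma \ref{lem:loc}:}
Let $\mathcal K$ be the set of vectors $(\sigma(r_0),\dots,\sigma(r_J))$ with $\sigma\in\mathcal C$. Given such a vector, let $R$ be the largest $r_j$ with $\sigma(r_j)>0$. By linear interpolation we may take
\[
H(r)=\sum_{j:\,r_j<R}\theta_j(r-r_j)^+\ \text{ on }[0,R],\qquad\theta_j\ge0,
\]
and $H=\infty$ beyond $R$. Monotonicity, discrete convexity and the bound on $\bar\rho$ are preserved under limits in $[0,\infty]$, so $\mathcal K$ is compact. Its convex hull is therefore generated by extreme points that lie in $\mathcal K$. It suffices to show that these come from $\mathcal T$.

Call $r_j$ a knot if $\theta_j>0$. Let $\Delta(r)=\sum\gamma_j(r-r_j)^+$, with the sum over the knots, and let $V=1+H/\beta$ on $[0,R]$, so that $V=1$ if $\beta=\infty$. For small $t>0$, put
\[
\sigma_\pm=\sigma\cdot(1\pm t\Delta/V)\ \text{ on }[0,R],\qquad\sigma_\pm=0\ \text{ beyond }R .
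\]
Then $\sigma_\pm=\phi_\beta\circ H_\pm$, where on $[0,R]$
\[
H_\pm=H-\log(1\pm t\Delta)\ \text{ if }\beta=\infty,\qquad
1+H_\pm/\beta=V(1\pm t\Delta/V)^{-1/\beta}\ \text{ if }\beta<\infty .
\]
The knots divide $[0,R]$ into intervals on which $H$, $V$ and $\Delta$ are affine. On each of them $H_\pm$ is convex; for finite $\beta$ this holds because the perspective of a convex function is convex. At a knot $r_j$, the jump in the slope of $H_\pm$ tends to $\theta_j>0$ as $t\to0$, where at $r_0=0$ we read the jump as the right derivative. Also $H_\pm=0$ up to the first knot. Hence $H_\pm$ is convex and nonnegative for small $t$.

If there are at least two knots, choose $\gamma\ne0$ to solve the single linear equation $\bar\rho(\sigma_\pm)=\bar\rho(\sigma)$. If there is one knot and $\bar\rho(\sigma)<\bar\rho_0$, take any $\gamma\ne0$. In both cases $\sigma_\pm\in\mathcal C$ for small $t$, and $\sigma=(\sigma_++\sigma_-)/2$. Moreover $\sigma_+$ and $\sigma_-$ differ at $r_{j+1}$, where $j$ is the first index with $\gamma_j\ne0$. So an extreme point has either no knot, or one knot and $\bar\rho=\bar\rho_0$. These are the members of $\mathcal T$. $\blacksquare$

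\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}:}
Assume $\cv^*<\infty$. Let $k$ attain the minimum in (\ref{eq:cv}) and put $\nu=\nu(k)$. By Lemma \ref{lem:loc}, $\Sigma=\sum_{\sigma\in\mathcal T}a_\sigma\Sigma(\sigma)$ with $a_\sigma\ge0$. Since $\one'\Sigma(\sigma)\one\ge n$, the numbers $p_\sigma=a_\sigma\one'\Sigma(\sigma)\one/\one'\Sigma\one$ are probabilities, and $A(\Sigma)=\sum p_\sigma A_\sigma$. The matrix $G=\cv^{*2}\sum p_\sigma A_{\sigma,k}$ then satisfies
\begin{equation}\label{eq:G}
\cv^{*2}A(\Sigma)\succeq G,\qquad\tr G=t_\nu^2,\qquad\|G\|_F\le t_\nu^2/\sqrt\nu\ \text{ if }\nu>1 .
\end{equation}
The last property follows from the triangle inequality. Note that (\ref{eq:G}) does not require $\Sigma\succeq0$. Corollary \ref{cor:G} now bounds the rejection probability by $S(t_\nu^2,\nu)=\alpha$; when $\nu=1$ the value of $\|G\|_F$ is immaterial. Finally, $e^{-cr}\in\mathcal C$ for $c\ge c_0$, so $\cv^*\ge\cv_{\rm MW}$. $\blacksquare$

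\medskip
The remaining proofs use two facts about pair counts.

\begin{lemma}\label{lem:count}
(i) For any design in $\R^d$, $N(tr)\le Ct^dN(r)$ for $r>0$ and $t\ge1$, where $C$ depends only on $d$. If the locations lie in $[0,1]^d$, then $N(r)\ge n^2r^d/C$ for $r\le2\sqrt d$.

(ii) Let the locations lie in $[0,1]^d$, and let $\bar\rho_0\ge1/n$ be smaller than a constant depending on $d$. For $\sigma=\phi_\beta\circ H\in\mathcal C$, put $h=\sup\{r:H(r)\le1\}$. Then $h\le C\bar\rho_0^{1/d}$. If $\beta>d+2$, then
\begin{equation}\label{eq:moment}
\sum_{i,j}\sigma(D_{ij})D_{ij}^2\le C\bar\rho_0^{2/d}\sum_{i,j}\sigma(D_{ij}).
\end{equation}
The same bound holds with the $D_{ij}$ replaced by the numbers $\|x\|/m$, $x\in\mathbb Z^d$, for any $m\geq 1$.
\end{lemma}

\begin{proof}
(i) Partition $\R^d$ into cubes of side $r/\sqrt d$, with $n_a$ locations in cube $a$. Then $N(r)\ge\sum n_a^2$. Each cube is within distance $tr$ of at most $Ct^d$ cubes, and $n_an_{a'}\le(n_a^2+n_{a'}^2)/2$. Hence $N(tr)\le Ct^d\sum n_a^2$. The second claim follows from $N(2\sqrt d)=n^2$.

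(ii) On $[0,h)$ we have $\sigma\ge\phi_\beta(1)\ge1/e$. For $r<h$ with $r\le\sqrt d$, part (i) gives $n^2r^d/C\le N(r)\le e\,\one'\Sigma(\sigma)\one\le2en^2\bar\rho_0$. For small $\bar\rho_0$ this forces $h\le C\bar\rho_0^{1/d}$.

If $h=0$, (\ref{eq:moment}) is trivial. Otherwise convexity gives $H(r)\ge r/h$ for $r>h$. Pairs with $D_{ij}\le h$ contribute at most $h^2\sum\sigma(D_{ij})$ to the left side. The others contribute at most
\[
\sum_{l\ge0}\phi_\beta(2^l)4^{l+1}h^2N(2^{l+1}h)\le Ch^2N(h/2)\sum_{l\ge0}\phi_\beta(2^l)2^{l(d+2)}\le Ch^2\sum_{i,j}\sigma(D_{ij}).
\]
The counting function of the numbers $\|x\|/m$ also satisfies the first inequality in (i), so the same argument applies to it.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:asy}:}
We first show that for each $\eta>0$ and all large $n$, $\Sigma=\Sigma_1+\Sigma_2$, where $\Sigma_1\ne0$ is a nonnegative combination of the $\Sigma(\sigma)$, $\sigma\in\mathcal T$, and $\Sigma_2$ has nonnegative entries with $\one'\Sigma_2\one\le\eta\,\one'\Sigma\one$.

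This is trivial if $\sigma_B$ vanishes on $(0,\infty)$. Otherwise rescale $\sigma_B$ and $c_n$ so that $\sigma_B(1)>0$. Then $N(1/c_n)\le C\one'\Sigma\one$, and Lemma \ref{lem:count}(i) gives
\begin{equation}\label{eq:tail}
\sum_{D_{ij}>2^{l_0}/c_n}\Sigma_{ij}\le C\,\one'\Sigma\one\sum_{l\ge l_0}2^{ld}\sigma_B(2^l).
\end{equation}
The series converges, so we can fix $l_0$ such that the right side is at most $\eta\,\one'\Sigma\one$. Let $\Sigma_2$ collect these entries. Also $N(2^{l_0}/c_n)/n^2\le C2^{l_0d}\one'\Sigma\one/n^2\to0$. For large $n$, every indicator $1[r\le r_j]$ with $r_j\le2^{l_0}/c_n$ thus belongs to $\mathcal T$. By monotonicity of $\sigma_B$, the matrix $\Sigma_1=\Sigma-\Sigma_2$ is a nonnegative combination of the corresponding matrices.

Let $\Lambda$ bound $\cv^*\max_i\|w_i\|$. For any matrix $\tilde\Sigma$ with nonnegative entries, $\cv^{*2}W'\tilde\Sigma W$ has trace norm at most $\Lambda^2\one'\tilde\Sigma\one$. Hence $E=\cv^{*2}(A(\Sigma)-A(\Sigma_1))$ has trace norm at most $2\Lambda^2\eta$. Take $G$ from (\ref{eq:G}) for $\Sigma_1$. Then $\cv^{*2}A(\Sigma)\succeq G+E$, and the trace and Frobenius norm of $G+E$ differ from those of $G$ by at most $2\Lambda^2\eta$. The function $S$ is uniformly continuous in $(T,\nu^{-1/2})\in[1,t_1^2]\times[0,1]$. So in case (a), Corollary \ref{cor:G} bounds the rejection probability by a number that tends to $\alpha$ as $\eta\to0$, uniformly in $\nu$.

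In case (b), the covariance matrices of the vector in the statement are bounded. Along a subsequence on which they converge, that vector and its Gaussian counterpart have a common Gaussian limit $(X_0,X)$. By the previous paragraph $\E\|X\|^2\ge z^2>1$. So $X_0^2-\|X\|^2$ is a nonzero Gaussian quadratic form and has no atom at zero. The two rejection probabilities therefore have the same limit, and case (a) applies. $\blacksquare$

\medskip
\noindent\textbf{Details for Remark \ref{rem:ex}:}
Consider the exponential model with $c_n\to\infty$, along a subsequence on which $e^{-c_n/m^2}\to x\in[0,1]$. Let $\pi_i=(\Sigma\one)_i/\one'\Sigma\one$ and $w^0=(1,w')'$. By (\ref{eq:tail}) and the uniform continuity of $w$, the covariance matrix of $(\one'u,W'u)/\sqrt{\one'\Sigma\one}$ is $\sum_i\pi_iw^0(s_i)w^0(s_i)'+o(1)$.

If $c_n/m\to\infty$, correlations between different pairs are negligible, and the row sums of $\Sigma$ tend to $1+x^2$ on $[0,p]$ and to $1+x$ elsewhere. If $c_n=O(m)$, then $x=1$, and the row sums are asymptotically equal outside shrinking neighborhoods of $0$ and $1$, where they are smaller. In both cases $\tau^2$ converges in law to a squared Student-t variable with $q$ degrees of freedom times
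\[
p+(1-p)\frac{1+x}{1+x^2}.
\]
The fraction has maximum $(1+\sqrt2)/2$, which gives the limit of the critical value. For the correlation function $\exp(-m^4r^2\log2)$, the two row sums tend to $17/16$ and $3/2$, and the fraction becomes $24/17$. $\blacksquare$

\medskip
\noindent\textbf{Proof that i.i.d.\ designs are spread:}
Let $U$ be one of the finitely many cubes of a grid with side $b$ that cover $[0,1]^d$, and let $r=2^ln^{-1/d}\le2\sqrt d$ with $l\ge0$. The count $\#\{(i,j):D_{ij}\le r,\ s_i\in U\}$ has mean at most $Cb^dn^2r^d$. Its variance is at most $Cn^3r^{2d}$, since only pairs that share an index are dependent. By Chebyshev's inequality and a union bound, all these counts are at most $Cb^dn^2r^d$ with probability $1-O(\log n/n)$. Round an arbitrary $r\le\sqrt d$ up to this grid, and use $N(r)\ge\max\{n,n^2r^d/C\}$. Each ball of radius $b$ meets a bounded number of cubes, so the claim follows. $\blacksquare$

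\medskip
\noindent\textbf{Proof of Theorem \ref{thm:kernel}:}
Fix $\sigma\in\mathcal C$, and let $\Sigma=\Sigma(\sigma)$ and $\pi=\Sigma\one/\one'\Sigma\one$. On the observed distances, $\sigma$ is a mixture of indicators $1[r\le r_j]$. So $\pi$ gives mass at most $Lb^d$ to each ball of radius $b$. Covering $\R^d$ by such balls yields $\max_i(K\pi)_i\le Cb^d$. The same holds for $\one/n$ in place of $\pi$, which is the case $r=0$. Thus $\bar K=MKM$ satisfies $|\bar K_{ij}-K_{ij}|\le Cb^d$. Also $|\bar K_{ij}|\le2$, so $\|w_i\|^2\le2$. It follows that
\begin{equation}\label{eq:trace}
\Big|\tr A_\sigma-\frac{\sum_{i,j}K_{ij}\Sigma_{ij}}{\one'\Sigma\one}\Big|\le Cb^d,\qquad
\|A_\sigma\|_F^2=\frac{\tr(\bar K\Sigma\bar K\Sigma)}{(\one'\Sigma\one)^2}\le2\sum_{i,j}|\bar K_{ij}|\pi_i\pi_j\le Cb^d .
\end{equation}
For every member of $\mathcal V$, Jensen's inequality and Lemma \ref{lem:loc} give $\RL\le(\cv^*/z)\max_{\sigma\in\mathcal T}(\tr A_\sigma)^{1/2}$.

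(i) Since $0\le1-K_{ij}\le D_{ij}^2/b^2$ and $\bar\rho_0^{2/d}/b^2=\varepsilon$, (\ref{eq:moment}) and (\ref{eq:trace}) give $|\tr A_\sigma-1|\le C\varepsilon$. Capping eigenvalues at a positive level does not increase the Frobenius norm, so $\nu(\bar k)\ge1/(C\varepsilon)$. The standard bound $t_\nu\le z+C/\nu$ gives $\cv^*\le z(1+C\varepsilon)$, and (i) follows.

(ii) We bound $\tr A_\sigma$ from below over $\mathcal C$. As $\mathcal C$ grows when $\beta$ falls, we may assume $\beta<d$. For given $b<1$ and small $\bar\rho_0$, Lemma \ref{lem:count}(ii) gives $h<b$, so $H(b)>1$. Convexity then gives $\sigma(r)\le(1+\beta)^\beta(b/r)^\beta\sigma(b)$ for $r>b$. By Lemma \ref{lem:count}(i),
\[
\sum_{D_{ij}>b}\Sigma_{ij}\le C\sigma(b)N(b)\sum_{l\ge0:\ 2^l\le\sqrt d/b}2^{l(d-\beta)}\le Cb^{\beta-d}\sum_{D_{ij}\le b}\Sigma_{ij}.
\]
Since $K_{ij}\ge1/e$ for $D_{ij}\le b$, (\ref{eq:trace}) yields $\tr A_\sigma\ge b^{d-\beta}/C-Cb^d$, with $C$ independent of $b$. Fix $b$ so small that this is positive. Then $\cv^*\le t_1/\sqrt{\bar k}$ is bounded, and $\tr A_\sigma\le2$. $\blacksquare$

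\medskip
The lower bound in Theorem \ref{thm:grid} needs a necessary condition for size control.

\begin{lemma}\label{lem:nec}
Let $u\sim\mathcal N(0,\Sigma)$ with $\one'\Sigma\one>0$, and put $a=W'\Sigma\one/\one'\Sigma\one$. If $\P(|\tau|>\cv)\le\alpha$ under $H_0$, then
$\cv^2\{\tr A(\Sigma)+(z^2-1)\|a\|^2\}\ge z^2$.
\end{lemma}

\begin{proof}
Define $(X_0,X)$ as in the proof of Corollary \ref{cor:G}, and use the notation of Step 3 above. Then $T=\cv^2\tr A(\Sigma)$ and $v'Pv=\cv^2\|a\|^2\le T$. If $v'Pv\ge1$, the claim is immediate. Otherwise $vv'-P$ has a positive eigenvalue $1-\delta\ge1-v'Pv$. The function $x\mapsto\P(Z^2>x)$ is convex, so Jensen's inequality gives $\alpha\ge\P(Z^2>(T-\delta)/(1-\delta))$. Hence $T+(z^2-1)\delta\ge z^2$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:grid}:}
Let $\ell=m\bar\rho_0^{1/d}\ge1$. For $\omega\in[-\pi,\pi]^d$ and $\sigma\in\mathcal C$, put
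\[
f_\sigma(\omega)=\sum_{x\in\mathbb Z^d}\sigma(\|x\|/m)\cos(\omega'x),\qquad\Gamma_\sigma(\omega)=1-\frac{f_\sigma(\omega)}{f_\sigma(0)} .
\]
The subscript $0$ refers to $\sigma(r)=e^{-c_0r}$, and integrals in $\omega$ use the uniform probability measure. For a unit vector $v$ on the grid with Fourier transform $\hat v$,
\begin{equation}\label{eq:fourier}
v'\Sigma(\sigma)v=f_\sigma(0)\Big(1-\int|\hat v|^2\Gamma_\sigma\Big).
\end{equation}
We claim that
\begin{equation}\label{eq:Gamma}
\Gamma_\sigma(\omega)\le C\min\{1,\ell^2\|\omega\|^2\},\qquad\Gamma_0(\omega)\ge\min\{1,\ell^2\|\omega\|^2\}/C .
\end{equation}
The first inequality follows from the lattice version of (\ref{eq:moment}). For the second, Lemma \ref{lem:count}(ii) with $\beta=\infty$ gives $m/c_0\le C\ell$. Conversely, $\ell^d/2\le(n-1)\bar\rho_0\le f_0(0)-1\le C(m/c_0)^d$. So every lag $x$ with $\|x\|_\infty\le\lceil\ell\rceil$ has weight at least $1/(C\ell^d)$ in $f_0/f_0(0)$. The average of $\cos(\omega'x)$ over these lags is a product of normalized Dirichlet kernels, the $j$th of which is at most $1-\min\{1,\ell^2\omega_j^2\}/C$ in absolute value. This proves (\ref{eq:Gamma}).

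(i) The first $q+1$ eigenvectors of the discrete Dirichlet Laplacian on the grid are products of sines, with eigenvalues at most $Cq^{2/d}/m^2$. Unit vectors in their span therefore satisfy $\int|\hat v|^2\|\omega\|^2\le Cq^{2/d}/m^2$, and hence
\begin{equation}\label{eq:smooth}
\int|\hat v|^2\Gamma_0\le C(q\bar\rho_0)^{2/d}.
\end{equation}
This span contains a $q$-dimensional subspace orthogonal to $\one$. By (\ref{eq:fourier}) and the Courant--Fischer theorem, (\ref{eq:smooth}) also holds for every unit vector in the column space of the SCPC matrix $W$.

By (\ref{eq:Gamma}), $\Gamma_\sigma\le C\Gamma_0$. Also $\one'\Sigma(\sigma)\one\le nf_\sigma(0)$. So $A_\sigma\succeq(1-\delta)I_q/q$ for all $\sigma\in\mathcal C$, where $\delta=C(q\bar\rho_0)^{2/d}$ is small. Taking $k=1-\delta$ in (\ref{eq:cv}) gives $\nu(k)=q$ and $\cv^*\le t_q/\sqrt{1-\delta}$. Letting $c\to\infty$ in the benchmark gives $\cv_{\rm MW}\ge t_q$. Corollary \ref{cor:G} with $G=t_q^2(1-\delta)I_q/q$ then bounds the size of the unmodified test by $S(t_q^2(1-\delta),q)\le\alpha+C\delta$. Finally, $\RL(I)\le\cv^*/z$, and both $1/q$ and $\delta$ are at most $C\varepsilon$ when $q=\lceil1/\varepsilon\rceil$.

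(ii) Rescale $W$ and $\cv$ so that $\tr WW'=n$, and let $\gamma=\|WW'\|_F^2/n^2\le1$. Under $\Sigma=I$, the variable $V=\|W'u\|^2/n$ has mean one and variance $2\gamma$, and it is independent of $\one'u$. With $U=\cv\sqrt V$, we have $\RL(I)=\E U/z$.

We first show that $\RL(I)\ge1+\gamma/C$. The function $\Psi(x)=\P(|Z|>x)$ is convex on $[0,\infty)$ with $\Psi''(z)>0$. Hence $\Psi(x)\ge\alpha+\Psi'(z)(x-z)+\min\{1,(x-z)^2\}/C$. Since $\E\Psi(U)\le\alpha$,
\[
\E U-z\ge\E\min\{1,(U-z)^2\}/C .
\]
In particular $\cv\ge z$, so $Y=U^2-z^2$ has $\E Y^2\ge2z^4\gamma$. As a quadratic polynomial in Gaussian variables, $Y$ satisfies $\E Y^4\le81(\E Y^2)^2$. By the Paley--Zygmund inequality, $|Y|\ge z^2\sqrt\gamma$ with probability at least $1/324$. On that event $|U-z|\ge z\sqrt\gamma/3$, which gives the claim.

It remains to treat the case $\gamma\le\kappa\varepsilon$, for a small constant $\kappa\le1/3$ chosen below. Let $\chi(\omega)=n^{-1}\sum_j|\hat W_j(\omega)|^2$, where $W_j$ are the columns of $W$. Then $\int\chi=1$. Parseval's identity and the Cauchy--Schwarz inequality give $\int\chi^2\le n\gamma$. So $\chi$ puts mass at most $1/2$ on $\{\|\omega\|^d\le1/(4n\kappa\varepsilon)\}$. By (\ref{eq:Gamma}) and $(\bar\rho_0/\varepsilon)^{2/d}=\varepsilon$,
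\[
\int\chi\,\Gamma_0\ge\min\{1,\kappa^{-2/d}\varepsilon\}/C .
\]

Each row sum of $\Sigma_0$ lies in $[0,f_0(0)]$. A lag $x$ occurs in at least $n(1-\|x\|_1/m)$ rows, so the average row sum is at least $f_0(0)(1-C\bar\rho_0^{1/d})$. For $d\le2$ we have $\bar\rho_0^{1/d}\le\varepsilon$. Together with (\ref{eq:fourier}), this gives $\tr A(\Sigma_0)\le1-\int\chi\,\Gamma_0+C\varepsilon$. It also gives $\|\Sigma_0\one-f_0(0)\one\|^2\le Cnf_0(0)^2\varepsilon$. Since $W'\one=0$ and $\tr WW'=n$, the vector $a$ of Lemma \ref{lem:nec} satisfies $\|a\|^2\le C\varepsilon$.

Choose first $\kappa$ and then $\rho_*$ so small that $\tr A(\Sigma_0)+(z^2-1)\|a\|^2\le1-4\varepsilon$. Lemma \ref{lem:nec} then gives $\cv/z\ge1+2\varepsilon$. By H\"older's inequality, $\E\sqrt V\ge(\E V^2)^{-1/2}\ge1-\gamma$. Hence $\RL(I)\ge(1+2\varepsilon)(1-\kappa\varepsilon)\ge1+\varepsilon$. $\blacksquare$

\section*{References}
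\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bakirov, N. K., and G. J. Sz\'ekely (2005): ``Student's t-Test for Gaussian Scale Mixtures,'' \emph{Zapiski Nauchnykh Seminarov POMI}, 328.

Bell, R. M., and D. F. McCaffrey (2002): ``Bias Reduction in Standard Errors for Linear Regression with Multi-Stage Samples,'' \emph{Survey Methodology}, 28.

Bester, C. A., T. G. Conley, C. B. Hansen, and T. J. Vogelsang (2016): ``Fixed-b Asymptotics for Spatially Dependent Robust Nonparametric Covariance Matrix Estimators,'' \emph{Econometric Theory}, 32.

Conley, T. G. (1999): ``GMM Estimation with Cross Sectional Dependence,'' \emph{Journal of Econometrics}, 92.

Craig, J. W. (1991): ``A New, Simple and Exact Result for Calculating the Probability of Error for Two-Dimensional Signal Constellations,'' \emph{Proceedings of IEEE MILCOM}.

Dou, L. (2024): ``Optimal HAR Inference,'' \emph{Quantitative Economics}, 15.

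Fradelizi, M., and O. Gu\'edon (2004): ``The Extreme Points of Subsets of s-Concave Probabilities and a Geometric Localization Theorem,'' \emph{Discrete and Computational Geometry}, 31.

Fradelizi, M., and O. Gu\'edon (2006): ``A Generalized Localization Theorem and Geometric Inequalities for Convex Bodies,'' \emph{Advances in Mathematics}, 204.

H\'ajek, J. (1962): ``Inequalities for the Generalized Student's Distribution and Their Applications,'' \emph{Selected Translations in Mathematical Statistics and Probability}, 2.

Hansen, B. E. (2022): ``Jackknife Standard Errors for Clustered Regression,'' working paper, University of Wisconsin.

Ibragimov, R., and U. K. M\"uller (2010): ``t-Statistic Based Correlation and Heterogeneity Robust Inference,'' \emph{Journal of Business and Economic Statistics}, 28.

Kelejian, H. H., and I. R. Prucha (2007): ``HAC Estimation in a Spatial Framework,'' \emph{Journal of Econometrics}, 140.

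Kurisu, D., K. Kato, and X. Shao (2021): ``Gaussian Approximation and Spatially Dependent Wild Bootstrap for High-Dimensional Spatial Data,'' arXiv:2103.10720.

Lov\'asz, L., and M. Simonovits (1993): ``Random Walks in a Convex Body and an Improved Volume Algorithm,'' \emph{Random Structures and Algorithms}, 4.

Marsiglietti, A., and J. Melbourne (2024): ``Geometric and Functional Inequalities for Log-Concave Probability Sequences,'' \emph{Discrete and Computational Geometry}, 71.

M\"uller, U. K., and M. W. Watson (2022): ``Spatial Correlation Robust Inference,'' \emph{Econometrica}, 90, 2901--2935.

M\"uller, U. K., and M. W. Watson (2023): ``Spatial Correlation Robust Inference in Linear Regression and Panel Models,'' \emph{Journal of Business and Economic Statistics}, 41.

P\"otscher, B. M. (2002): ``Lower Risk Bounds and Properties of Confidence Sets for Ill-Posed Estimation Problems with Applications to Spectral Density and Persistence Estimation, Unit Roots, and Estimation of Long Memory Parameters,'' \emph{Econometrica}, 70, 1035--1065.

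P\"otscher, B. M., and D. Preinerstorfer (2018): ``Controlling the Size of Autocorrelation Robust Tests,'' \emph{Journal of Econometrics}, 207.

Satterthwaite, F. E. (1946): ``An Approximate Distribution of Estimates of Variance Components,'' \emph{Biometrics Bulletin}, 2.

Sun, Y., and M. S. Kim (2012): ``Asymptotic F Test in a GMM Framework with Cross Sectional Dependence,'' working paper; published in \emph{Review of Economics and Statistics}, 97 (2015).

\endgroup
\end{document}
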